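# A Short Proof of the Semi-Local Convergence of Newton's Method under Center and Restricted Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Argyros, Regmi, Shakhno and Yarmola stated a semi-local convergence theorem for Newton's method in Banach spaces. It assumes center and restricted Lipschitz conditions on the derivative, a ball inclusion, and any one of four scalar criteria. We give a short, self-contained proof, after correcting misprints in two of the criteria. For one explicit length $1/q$ of the first step, the majorizing sequence is exactly geometric. A single comparison with that sequence shows that each criterion implies $qs\le 1$, where $s$ bounds the first Newton step. This inequality is also necessary for all denominators in the majorizing recurrence to be positive. The same comparison gives error bounds of order two when $qs<1$.

**Keywords:** Newton's method; Banach space; majorizing sequence; semi-local convergence

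**MSC:** 65J15; 49M15; 65H10

## 1. Introduction

Let $\mathcal U$ and $\mathcal V$ be Banach spaces, let $D\subseteq\mathcal U$ be open, and let $\mathcal L:D\to\mathcal V$ be Fréchet differentiable. Newton's method (NM) for the equation $\mathcal L(x)=0$ is

$$x_0\in D,\qquad x_{n+1}=x_n-\mathcal L'(x_n)^{-1}\mathcal L(x_n)\quad(n\ge0).\tag{1}$$

We write $B[x_0,r]$ for the closed ball in $\mathcal U$, and label the conditions as in [1].

**(K1)** The operator $\mathcal L'(x_0)$ has a bounded inverse, and $F:=\mathcal L'(x_0)^{-1}\mathcal L$ satisfies $\|F(x_0)\|\le s$.

**(K4)** $B[x_0,\rho]\subset D$, for a radius $\rho$ to be specified.

The maps $F$ and $\mathcal L$ have the same zeros and the same Newton iterates, and $F'(x_0)=I$. The classical result, recalled only for comparison, is the following.

**Theorem 1** (Kantorovich [2]). *Suppose that (K1) holds, that $F'$ is Lipschitz on $D$ with constant $M_1>0$, that $2M_1s\le1$, and that (K4) holds with $\rho=(1-\sqrt{1-2M_1s})/M_1$. Then NM converges to a zero of $\mathcal L$ in $B[x_0,\rho]$.*

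Argyros, Regmi, Shakhno and Yarmola [1], building on [3–5], replace $M_1$ by four positive constants $M_0,M,K_0,K$. Put $D_0=D\cap B[x_0,1/M_0]$.

**(K5)** $\|F'(x)-I\|\le M_0\|x-x_0\|$ for all $x\in D$.

**(K6)** $\|F'(x)-F'(y)\|\le M\|x-y\|$ for all $x,y\in D_0$.

**(K7)** $\|F'(x_1)-I\|\le K_0\|x_1-x_0\|$.

**(K8)** $\left\|\int_0^1\big(F'(x_0+\xi(x_1-x_0))-I\big)\,d\xi\right\|\le\frac K2\|x_1-x_0\|$.

In [1], condition (K8) is imposed on every pair of points of $D_0$. We need only the pair $x_0,x_1$, whose segment will lie in $D_0$. Then (K7) and (K8) follow from (K5) and (K6) whenever $K_0=M_0$ and $K\in\{M_0,M\}$.

Set $(a_1,b_1)=(K,K_0)$ and $(a_n,b_n)=(M,M_0)$ for $n\ge2$. The majorizing sequence of [1] is

$$t_0=0,\qquad t_1=s,\qquad t_{n+1}=t_n+\frac{a_n(t_n-t_{n-1})^2}{2(1-b_nt_n)}\quad(n\ge1).\tag{2}$$

The main result there, [1, Theorem 2], says that NM converges and is majorized by $\{t_n\}$. It assumes the conditions above, with $\rho=t^*:=\lim t_n$, and one of the following criteria, taken from Lemmas 1–4 of that paper.

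**(C1)** $K_0s<1$, and $M_0t_n<1$ for all $n\ge2$.

**(C2)** $K_0=M_0$, $K=M$ and $2M_2s\le1$, where $M_2=\frac14\big(4M_0+M+\sqrt{M^2+8M_0M}\big)$.

**(C3)** $K_0=M_0$, $K\le M_0$ and $2M_3s\le1$, where $M_3=\frac18\big(4M_0+\sqrt{M_0M}+\sqrt{M_0M+8M_0^2}\big)$.

**(C4)** $s$ is at most the least positive root of
$$\varphi(t)=\big(MK+2\delta M_0(K-2K_0)\big)t^2+4\delta(M_0+K_0)t-4\delta,$$
where
$$\delta=\frac{2M}{M+\sqrt{M^2+8M_0M}}.$$

The further restrictions in those lemmas are not needed here. Remark 1 explains the two corrections made in stating (C3) and (C4).

The existing proof is spread over several papers. Criteria (C2)–(C4) are treated by three separate scalar lemmas from [3–5], in the framework of recurrent polynomials. For the quadratic order, [1] adds three more arguments, each with a family of polynomials and its limit function. Short proofs of Theorem 1 are known, such as those of Ortega [6] and of Ferreira and Svaiter [7]. They use the fact that, with a single Lipschitz constant, the majorizing sequence is the Newton sequence of a quadratic polynomial. Argyros and Ren [8] simplified the proof of the Kantorovich theorem by telescopic series. Dubin [9] treats the center condition alone, with a different majorizing sequence that converges linearly.

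Our proof replaces all six scalar arguments by one explicit solution of (2) and one induction. The recurrence, the number $\delta$ and the sufficient criteria are due to Argyros and Hilout [3–5]. The passage from the scalar sequence to NM is the classical majorant argument [2,6], with the center condition used as in [3], and we include it in full. Comparison with geometric sequences was used for Hölder derivatives by Cianciaruso and De Pascale [10]. Error bounds of the shape (10) below go back to Kantorovich, and versions with two constants occur in work of Argyros and Hilout. Our contribution is to derive all four cases, the rate and the necessity of the criterion from one exact solution.

Section 2 treats the scalar sequence, and Section 3 proves the theorem. Sections 4 and 5 contain examples and conclusions.

## 2. Majorizations

Throughout, $K_0,K,M_0,M>0$ and $s\ge0$. No ordering of the four constants is assumed. The number $\delta$ is the root in $(0,1)$ of

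$$2M_0\delta^2=M(1-\delta).\tag{3}$$

Let $q$ be the larger root of

$$(q-M_0)(q-K_0)=\frac{KM}{4\delta^2}=\frac{KM_0}{2(1-\delta)},\tag{4}$$

where the second equality is (3). Explicitly,

$$q=\frac12\Big(M_0+K_0+\sqrt{(M_0-K_0)^2+KM/\delta^2}\Big)>\max\{M_0,K_0\}.$$

Put $\theta=qs$. We first solve (2) when $\theta=1$.

**Lemma 1.** *For $s=1/q$, the solution of (2) is*

$$\tau_0=0,\qquad \tau_n=\frac1{M_0}-c\,\delta^{n-1}\quad(n\ge1),\qquad\text{where } c=\frac1{M_0}-\frac1q>0.\tag{5}$$

*It increases to $1/M_0$, and $b_n\tau_n<1$ for all $n\ge1$.*

**Proof.** We have $\tau_1=1/q<1/K_0$ and $\tau_{n+1}-\tau_n=c(1-\delta)\delta^{n-1}$ for $n\ge1$, so the last sentence is clear. By (4),

$$\frac{K\tau_1^2}{2(1-K_0\tau_1)}=\frac{K}{2q(q-K_0)}=\frac{(1-\delta)(q-M_0)}{qM_0}=c(1-\delta)=\tau_2-\tau_1.$$

For $n\ge2$, by (3),

$$\frac{M(\tau_n-\tau_{n-1})^2}{2(1-M_0\tau_n)}=\frac{M(1-\delta)}{2M_0\delta^2}\,c(1-\delta)\delta^{n-1}=\tau_{n+1}-\tau_n.\qquad\square$$

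Every other value of $s$ is handled by comparison with this solution.

**Lemma 2.** *Criterion (C1) holds if and only if $\theta\le1$. In that case $\{t_n\}$ converges to a limit $t^*\le\theta/M_0$, and for all $n\ge0$,*

$$0\le t_{n+1}-t_n\le\theta^{2^n}(\tau_{n+1}-\tau_n),\tag{6}$$

$$t^*-t_n\le\theta^{2^n}\Big(\frac1{M_0}-\tau_n\Big).\tag{7}$$

**Proof.** Let $\theta\le1$. Since $t_1=\theta\tau_1$, (6) holds for $n=0$. Suppose that it holds for all indices below some $n\ge1$. Summing gives $t_n\le\tau_n$. Hence $1-b_nt_n\ge1-b_n\tau_n>0$, and

$$0\le t_{n+1}-t_n=\frac{a_n(t_n-t_{n-1})^2}{2(1-b_nt_n)}\le\theta^{2^n}\frac{a_n(\tau_n-\tau_{n-1})^2}{2(1-b_n\tau_n)}=\theta^{2^n}(\tau_{n+1}-\tau_n).$$

This proves (6) and (C1). Summing (6) from $n$ onward gives convergence and (7). The case $n=0$ of (7) is $t^*\le\theta/M_0$.

Suppose instead that $\theta>1$ and that (C1) holds. All denominators are positive, so the same induction runs with the comparisons reversed. It gives $t_n\ge\tau_n$ and $t_{n+1}-t_n\ge\theta^{2^n}(\tau_{n+1}-\tau_n)$. Thus $t_n\ge\theta\tau_n\to\theta/M_0>1/M_0$, contrary to (C1). $\square$

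It remains to recognize $q$ in the other criteria.

**Lemma 3.** *Each of (C1)–(C4) implies $\theta\le1$, and (C4) is equivalent to it.*

**Proof.** Lemma 2 covers (C1). If $K_0=M_0$, then

$$q=M_0+\frac{\sqrt{KM}}{2\delta}=M_0+\frac14\Big(\sqrt{KM}+\sqrt{KM+8KM_0}\Big).\tag{8}$$

This equals $M_2$ when $K=M$, and is at most $2M_3$ when $K\le M_0$. That settles (C2) and (C3). Finally, (3) gives $M+2\delta M_0=M/\delta$, so for $z>0$,

$$\varphi(1/z)=\frac{4\delta}{z^2}\Big(\frac{KM}{4\delta^2}-(z-M_0)(z-K_0)\Big).$$

By (4), the least positive root of $\varphi$ is $1/q$. $\square$

**Remark 1.** Two points in the printed text of [1] need correction.

(1) Lemma 3 of [1] follows the heading "$K_0=M_0$ and $K=M$", but its estimate (26) uses $t_2-t_1=M_0s^2/(2(1-M_0s))$, which corresponds to $K=M_0$. Criterion (C3) covers this choice, and also $K=M\le M_0$. With $K=M>M_0$, that lemma would be false at $s=1/(2M_3)$, by (8) and Lemma 2.

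(2) Lemma 4 of [1] bounds $s$ by a minimum of two numbers, one of which is defined from the root of $\varphi$. The closed form displayed for that root is misprinted, so (C4) uses the root itself. When all four constants equal $1$, the root of $\varphi(t)=4t-2$ is $1/2$, whereas the displayed formulas would allow $s=1$. They would then admit $\mathcal L(x)=x-x^2/2-1$ with $x_0=0$, which has no real zero.

## 3. Semi-Local Convergence

The next result contains [1, Theorem 2] and adds the explicit bound (10).

**Theorem 2.** *Suppose that $\theta=qs\le1$, as is the case under any one of (C1)–(C4). Suppose also that (K1) and (K4)–(K8) hold with $\rho=t^*$. Then all iterates of NM are defined and lie in $B[x_0,t^*]$, and they converge to a zero $x^*\in B[x_0,t^*]$ of $\mathcal L$. For $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad\|x^*-x_n\|\le t^*-t_n,\tag{9}$$

*and for $n\ge1$,*

$$\|x^*-x_n\|\le\Big(\frac1{M_0}-\frac1q\Big)\,\delta^{n-1}\,\theta^{2^n}.\tag{10}$$

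**Proof.** By Lemma 2, $s\le t^*\le1/M_0$. Hence, by (K4), the convex set $B=B[x_0,t^*]$ lies in $D_0$.

Let $n\ge1$. Suppose that $x_0,\dots,x_n$ are defined and that $\|x_k-x_{k-1}\|\le t_k-t_{k-1}$ for $1\le k\le n$. For $n=1$ this is (K1). Then $\|x_k-x_0\|\le t_k$, so these points lie in $B$. Put $h=x_n-x_{n-1}$. Since $F(x_{n-1})+F'(x_{n-1})h=0$ and $F'$ is continuous on $B$,

$$F(x_n)=\int_0^1\big(F'(x_{n-1}+\xi h)-F'(x_{n-1})\big)h\,d\xi.$$

Using (K8) and (K7) if $n=1$, and (K6) and (K5) if $n\ge2$, we obtain

$$\|F(x_n)\|\le\frac{a_n}2(t_n-t_{n-1})^2,\qquad\|F'(x_n)-I\|\le b_nt_n.\tag{11}$$

Lemma 2 gives $b_nt_n<1$. By the Neumann series, $F'(x_n)$ has an inverse of norm at most $1/(1-b_nt_n)$. Therefore $x_{n+1}$ is defined, and

$$\|x_{n+1}-x_n\|\le\frac{a_n(t_n-t_{n-1})^2}{2(1-b_nt_n)}=t_{n+1}-t_n.$$

This completes the induction.

It follows that $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. So $\{x_n\}$ is Cauchy, and its limit $x^*\in B$ satisfies (9). By (11) and continuity, $F(x^*)=0$. Finally, (10) follows from (9), (7) and (5). $\square$

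This finishes the proof of the main theorem. The orders of convergence discussed in [1] follow quickly.

**Proposition 1.** *Assume the hypotheses of Theorem 2.*

*(i) If $\theta<1$, then, with $C=M/(2(1-\theta))$,*

$$t_{n+1}-t_n\le C(t_n-t_{n-1})^2\quad(n\ge2),\qquad\|x^*-x_{n+1}\|\le C\|x^*-x_n\|^2\quad(n\ge0).$$

*(ii) If $\theta=1$, then $t^*-t_{n+1}=\delta(t^*-t_n)>0$ for $n\ge1$. Thus $\{t_n\}$ converges exactly linearly.*

**Proof.** (i) Lemma 2 gives $M_0t_n\le\theta$, and the first estimate follows from (2). By (K5) and the Neumann series, $\|F'(x_n)^{-1}\|\le1/(1-\theta)$. Moreover,

$$x_{n+1}-x^*=F'(x_n)^{-1}\big[F(x^*)-F(x_n)-F'(x_n)(x^*-x_n)\big],$$

and by (K6) the bracket has norm at most $\frac M2\|x^*-x_n\|^2$.

(ii) This is Lemma 1. $\square$

**Remark 2.** If $K_0=M_0$ and $K=M$, the first estimate in (i) also holds for $n=1$. Condition (14) of [1] then reads $\theta<\mu/(1+\mu)$ and gives $C<M(1+\mu)/2$. This recovers estimate (15) of [1], and (16) follows by iteration.

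Parts (ii) and (iv) of [1, Lemma 3] assert quadratic convergence of $\{t_n\}$ even when $2M_3s=1$. Since $q=2M_3$ for $K_0=K=M_0$, Proposition 1(ii) shows that this endpoint must be excluded from those assertions. Theorem 2 remains valid there.

## 4. Numerical Experiments

**Example 1.** As in [1, Example 3], take $\mathcal L(x)=x^3-0.4$, $x_0=1$ and $D=(0.4,1.6)$. Admissible constants are

$$s=0.2,\qquad K_0=1.8,\qquad M_0=2.6,\qquad K=M=36/13.$$

In [1], criterion (C1) is checked by tabulating eight terms. Lemma 2 verifies it for all $n$ at once. Indeed, $M>M_0$ gives $\delta>1/2$ by (3), so

$$(1/s-M_0)(1/s-K_0)=7.68>M^2>\frac{KM}{4\delta^2}.$$

Both factors on the left are positive, so $1/s>q$. Condition (K4) holds because $t^*\le1/M_0<0.6$. Hence NM converges quadratically. Numerically, $\delta\approx0.5105$, $q\approx4.9414$ and $\theta\approx0.9883$.

**Table 1.** The sequences (2) and (5) for Example 1.

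| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $t_n$ | 0.2000 | 0.2865 | 0.3272 | 0.3425 | 0.3455 | 0.3456 |
| $\tau_n$ | 0.2024 | 0.2916 | 0.3371 | 0.3604 | 0.3722 | 0.3783 |

**Example 2.** Take $\mathcal L(x)=-(x-1)^2/2$ on $\mathbb R$ and $x_0=0$. All four constants can be taken equal to $1$, and then $s=\delta=1/2$, $q=2$ and $\theta=1$. The iterates are $x_n=1-2^{-n}=\tau_n$, so (9) and (10) are equalities. Thus NM itself can converge only linearly when $\theta=1$.

## 5. Conclusions

The four criteria of [1], read as in Remark 1, all imply the single inequality $qs\le1$, and the first and fourth are equivalent to it. At equality the majorizing sequence is geometric. Under (K1) and (K4)–(K8), comparison with this sequence proves the convergence of NM for $qs\le1$ and gives order two for $qs<1$, without recurrent polynomials. The threshold is exact for criterion (C1). NM may still converge for a particular operator when $qs>1$.
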